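# The Complexity of Repetition-Free Decoding in Finite-State Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing remedies for repetition in text generation modify the model or its next-token distribution, with no guarantee that they change it as little as possible. We study the optimal remedy: find the most probable text that has no repetition, or sample the model conditioned on having none. A repetition is a span copied a fixed number of times in a row, and we allow all finite-state models, including n-gram and hidden Markov models. We show that both tasks take quasi-polynomial time. For texts of length $N$, a beam search finds an exactly optimal repetition-free run in time $N^{O(\log N)}$ times a polynomial in the model size. A randomized variant samples the conditioned model within total variation $\varepsilon$, at an extra factor $\varepsilon^{-2}$ in expected time. Neither algorithm needs any assumption on entropy, mixing or inflow. For exact decoding the exponent is optimal up to a constant factor. Under the Exponential Time Hypothesis, time $N^{o(\log N)}$ is impossible even for first-order Markov models with step-dependent transition matrices. We also show that computing the exact probability that a finite-state model avoids repetition is #P-hard.

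## 1 Introduction

Generation systems for translation, summarization and open-ended writing share a familiar failure. They produce a span and then produce it again, as in "the road was closed and the road was closed and the road was closed". The failure was documented for early neural language models (Holtzman et al. 2020) and persists in reasoning models (Pipis et al. 2025).

Fu et al. (2021) gave it a mathematical treatment. They defined a repetition as two adjacent identical loops, and bounded a proxy for its probability in Markov models, the Average Repetition Probability (ARP). From their bounds they derived a rebalanced encoding that makes repetition rarer. Other remedies penalize or block tokens during decoding (Paulus et al. 2018; Keskar et al. 2019; Weidmann et al. 2026). All of these trade repetition against fidelity to the model, and the balance is tuned by experiment. This leaves a basic question: can repetition be removed completely, at the smallest possible loss of likelihood?

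The obstacle is computational. A repetition can be as long as the text, so a token chosen now may become a mistake much later. A deterministic automaton that tracks the constraint needs exponentially many states. Similar constraints are NP-hard: for a Markov model, a text that uses every word without reusing any is a Hamiltonian path.

We answer the question for finite-state models. We first prove that when a prefix and a continuation join without a repetition, this fact has a certificate of about $\log^2N$ bits, which each side can check alone. A beam search that keeps the best prefix for every state and certificate is therefore exact. Random thinning within the same classes gives an approximate sampler for the conditioned model, even when almost all of the probability lies on repetitive texts.

We then show that the quasi-polynomial cost of exact decoding is inherent. Avoiding one repetition can force an inequality between two distant numbers. By nesting such constraints, a text of length $N$ can carry $\Theta(\log N)$ numbers of $\Theta(\log N)$ bits each, although the model remembers only one token. This gives a matching lower bound for step-dependent Markov models under the Exponential Time Hypothesis.

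## 2 Theoretical Framework

We first fix the models and the notion of repetition. We then state the upper bounds, the lower bounds, and an extension to models with fading memory. The main proofs are in the appendix.

### 2.1 Definitions

The vocabulary has $n\ge2$ tokens, and texts have length $N$. A *factor* is a contiguous piece of a text. A factor has *period* $p$ if any two of its tokens at distance $p$ agree. Throughout, an integer $K\ge2$ and a number $\delta\in\{0,1\}$ are fixed. Implicit constants may depend on $K$.

**Definition 2.1 (Repetition).** A *repetition of period $p$* is a factor of length $Kp+\delta$ with period $p$. Given a horizon $2\le P\le N$, a text is *clean* if it has no repetition of period at most $P$. For $P=N$ we call it *repetition-free*.

The case $K=2,\delta=1$ is the repetition subsequence of Fu et al. (2021). The case $K=2,\delta=0$ forbids squares $vv$. Larger $K$ tolerates a few copies before declaring a loop.

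**Definition 2.2 (Finite-State Generation Model).** A model $\mathcal M$ has a state set $S$, an initial state $s_0$, and rational weights $B_t(s,w,s')\ge0$ for $1\le t\le N$, with $\sum_{w,s'}B_t(s,w,s')\le1$. The *run* $s_0,w_1,s_1,\dots,w_N,s_N$ emits the text $w_1\cdots w_N$ and has probability
$$\prod_{t=1}^N B_t(s_{t-1},w_t,s_t).$$
The probability $p(x)$ of a text $x$ is the sum over the runs that emit it. We write $|\mathcal M|$ for the bit size of the full tables $B_1,\dots,B_N$.

Missing mass represents stopping early. To include shorter texts, let the model emit a fresh padding token at each step after the end of the sentence.

In a *step-dependent Markov model*, the state is the previous token. This is the form in which Fu et al. analyse general generation models, and their Markov generation model is the case of a constant transition matrix. In these models and in n-gram models, the text determines the run.

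**Definition 2.3 (Conditioned Model).** Let $Z=\sum_{x\text{ clean}}p(x)$. If $Z>0$, the conditioned model is $p^*(x)=p(x)/Z$ on clean texts.

Every distribution $\nu$ on clean texts satisfies $\mathrm{KL}(\nu\|p)=\mathrm{KL}(\nu\|p^*)+\log(1/Z)$. Thus $p^*$ is the unique way to remove repetition with the least divergence from the model.

### 2.2 Upper Bounds

A decoder cannot simply merge prefixes that allow the same continuations. Let $u\ne u'$ be square-free words of equal length, and let $\#$ be a new token. The continuation $(\#u)^{K-1}\#$ creates a repetition after $\#u$, but not after $\#u'$. Three tokens already give exponentially many such words (Brandenburg 1983). Our first result shows that far fewer classes suffice if they are allowed to overlap.

**Theorem 1 (Certificates).** *There is a set of $D\le n\,P^{O(\log P)}$ certificates $\sigma$, each defining two sets of clean texts $\mathrm{Pre}(\sigma)$ and $\mathrm{Suf}(\sigma)$, such that for all texts $\alpha,\beta$ of any lengths,*
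$$\alpha\beta\text{ is clean}\iff \alpha\in\mathrm{Pre}(\sigma)\text{ and }\beta\in\mathrm{Suf}(\sigma)\text{ for some }\sigma.$$
*The certificates can be listed in time $n^{O(1)}P^{O(\log P)}$, and membership can be tested in polynomial time.*

See Appendix A.1 for the proof. The constraint itself makes the certificate short. In a clean text, a block of length $\ell\le P$ can recur only $O(1)$ times within distance $O(\ell)$. Each length scale therefore has only $O(1)$ dangerous alignments, and two mismatches rule out each of them.

**Theorem 2 (Optimal Decoding).** *For every finite-state model, a deterministic algorithm finds a most probable run among those that emit a clean text, or reports that $Z=0$. It takes time $|\mathcal M|^{O(1)}P^{O(\log P)}$.*

See Appendix A.2. For Markov and n-gram models, the output is a most probable clean text. With hidden states, the objective is the usual Viterbi one. The quasi-polynomial factor depends only on the horizon, so the algorithm is polynomial whenever $P\le2^{O(\sqrt{\log N})}$.

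**Corollary 2.1.** *In time $N^{O(\log N)}$ one can find a longest repetition-free subsequence of a given text of length $N$.*

To see this, take the positions $0,\dots,N$ as states. A move from $i$ to $j>i$ emits the $j$th token with probability $1/N$. Apply Theorem 2 for each output length. A finished text can thus be repaired with the fewest possible deletions.

**Theorem 3 (Sampling).** *For every finite-state model with $Z>0$ and every $\varepsilon\in(0,1)$, there is a randomized algorithm with expected time $\varepsilon^{-2}|\mathcal M|^{O(1)}P^{O(\log P)}$, up to factors polylogarithmic in $1/\varepsilon$, that returns:*

1. *an unbiased estimate $\hat Z$ with $\Pr(|\hat Z-Z|\le\varepsilon Z)\ge3/4$;*
2. *a clean text or a failure symbol, with law within total variation $\varepsilon$ of $p^*$.*

See Appendix A.3. Rejection sampling needs $1/Z$ attempts on average, which can be exponential in $N$. The bound in Theorem 3 does not depend on $Z$. In particular, it holds for models with the high inflow that Fu et al. identify as a cause of repetition.

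### 2.3 Lower Bounds

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that 3SAT on $\nu$ variables has no deterministic algorithm with time $2^{o(\nu)}$.

**Theorem 4 (Optimality of the Exponent).** *Assume ETH, and fix any $K$ and $\delta$. No deterministic algorithm finds a most probable repetition-free text of a step-dependent Markov model in time $|\mathcal M|^{O(1)}N^{o(\log N)}$. This holds even when $n=N^{O(1)}$, each token has at most two successors at each step, and all probabilities have $O(\log^2N)$ bits.*

See Appendix A.4. The basic device is visible for $K=2$ in the text
$$1\ \blacksquare\ \underline{3\ 4\ 5\ \ 1\ 2\ 3\ 4\ 5\ \ 1\ 2\ 3}\ \blacksquare\ 5 .$$
Markers interrupt a periodic background at positions 2 and 4 of their cycles. The underlined repetition arises because the second marker comes later in its cycle than the first. Forbidding it compares two numbers, neither of which the model has to remember. The proof arranges for $\Theta(\log N)$ chains of such comparisons to run through one another.

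By Theorems 2 and 4, under ETH exact repetition-free decoding is neither solvable in polynomial time nor NP-hard. Exact counting is harder.

**Theorem 5 (Exact Probability).** *For every fixed $K$ and $\delta$, computing $Z$ exactly for finite-state models with $P=N$ is #P-hard under polynomial-time Turing reductions.*

See Appendix A.5. Unless all #P functions are computable in polynomial time, no efficiently computable expression, such as a matrix trace of the ARP kind, gives the true probability for all finite-state models.

### 2.4 Extension to Models with Fading Memory

**Corollary 3.1.** *Fix a vocabulary and constants $C>0$ and $0<\lambda<1$. Suppose a generation model has positive rational next-token probabilities, computable in polynomial time, with*
$$|\ln p(w\mid uv)-\ln p(w\mid v)|\le C\lambda^{|v|}\quad\text{for all }u,v,w.$$
*Suppose also that a repetition-free text of length $N$ exists. In expected time $\varepsilon^{-O(1)}N^{O(\log N)}$, one can find such a text with at least $1-\varepsilon$ times the optimal probability. In the same time one can sample $p^*$ within total variation $\varepsilon$.*

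*Proof.* Choose $k=O(\log(N/\varepsilon))$ with $NC\lambda^k\le\varepsilon/8$, and truncate every context to its last $k$ tokens. The resulting model has $(N/\varepsilon)^{O(1)}$ states. The probability of each text changes by a factor within $e^{\pm\varepsilon/8}$, so each conditioned probability changes by a factor within $e^{\pm\varepsilon/4}$. Apply Theorem 2, and Theorem 3 with accuracy $\varepsilon/2$. ∎

The exponents here depend on $n$ and $\lambda$. The corollary does not cover unrestricted transformers.

## 3 Certificate Beam Search

Theorems 2 and 3 use the same algorithm. An *entry* is a triple consisting of a clean prefix, a state and a positive weight. The *class* $(s,\sigma)$ consists of the entries whose state is $s$ and whose prefix lies in $\mathrm{Pre}(\sigma)$. Every entry lies in at least one class, by Theorem 1 with $\beta$ empty.

**Algorithm 1: Certificate Beam Search**

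```python
def search(B, s0, N, prune):
    beam = [((), s0, 1)]
    for t in range(1, N + 1):
        beam = [(a + (w,), s2, weight * B[t][s, w, s2])
                for (a, s, weight) in beam
                for w in vocabulary for s2 in states
                if B[t][s, w, s2] > 0 and clean(a + (w,))]
        beam = prune(beam)
    return beam
```

**Pruning for decoding.** Keep one heaviest entry of each nonempty class. At the end, return a heaviest entry and recover its run by back pointers.

**Pruning for sampling.** Put $M=\lceil8N/\varepsilon^2\rceil$. Let entry $i$ have weight $\omega_i$, and let $\Omega_i$ be the smallest total weight of a class containing it. Let $\pi_i$ be the smallest integer power of two with
$$\pi_i\ge\min(1,M\omega_i/\Omega_i).$$
Independently for each $i$, keep the entry with probability $\pi_i$ and divide its weight by $\pi_i$. At the end, $\hat Z$ is the total weight, and a text is drawn in proportion to weight. An empty beam counts as failure.

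Both rules protect a light prefix when it matters within some class. Such a prefix may be the only one that fits a likely continuation.

## 4 Related Works

Work on repetition in language models mostly explains why loops start or changes the next-token distribution (Holtzman et al. 2020; Fu et al. 2021; Pipis et al. 2025; Weidmann et al. 2026). Chen and Wang (2026) give conditions under which a penalty guarantees escape from a loop that has already begun. These works do not optimize over repetition-free texts.

Conditioning a model globally differs from masking tokens one step at a time (Lew et al. 2023; Park et al. 2024). For Markov models, conditioning is tractable when the constraint is given by a small deterministic automaton (Papadopoulos et al. 2015). By Section 2.2, that method takes exponential time here. Rivaud and Pachet (2017) show #P-hardness for prescribed equalities between positions. Theorem 5 obtains such equalities from the single fixed constraint of avoiding repetition.

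In combinatorics on words, Shur (2015) generates random square-free words efficiently. Grytczuk, Kozik and Micek (2013) construct them from lists of four permitted letters per position, and Rosenfeld (2026) treats lists of size three. These methods use the freedom available at every position and do not handle arbitrary weights. Mousavi and Shallit (2013) study the length of the shortest repetition-free word accepted by an automaton. We know of no earlier subexponential algorithm for the problems in Theorems 2 and 3.

Several of our tools are classical. Locating repetitions by extending a match in both directions follows Main and Lorentz (1984), and the fingerprints are those of Karp and Rabin (1987). The decoding beam is a representative family in the sense of Monien (1985) and Fomin et al. (2016). The sampling rule is a form of sensitivity sampling (Langberg and Schulman 2010). The nested patterns in the lower bounds are inspired by Zimin words.

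## 5 Conclusions

For finite-state models, repetition can be removed optimally in quasi-polynomial time, exactly for decoding and approximately for sampling. Under ETH, the exponent $\Theta(\log N)$ is the right one for exact decoding. These are complexity results. The constants are large, and we report no experiments. Theorem 4 uses step-dependent transitions and very small differences in probability. It leaves open whether approximate decoding and sampling are polynomial, and whether exact decoding is polynomial for a first-order model with a constant transition matrix.

# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

Put $\kappa=K+1$, so that $2p\le Kp+\delta\le\kappa p$. Place $\alpha$ so that it ends at position $-1$, and $\beta$ so that it starts at position $0$. Fill every other position $i\in\mathbb Z$ with a fresh token $*_i$, and call the resulting word $y$. Every token of a repetition occurs in it at least twice, so this padding creates no repetition. An interval is *one-sided* if its positions are all negative or all nonnegative.

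**Scales and blocks.** Assign a scale to each period $p\le P$. Periods below 8 have scale 1. For $\ell=2,4,8,\dots$, the periods in $[4\ell,8\ell)$ have scale $\ell$. There are $O(\log P)$ scales in use, each at most $P$.

A *block* of scale $\ell$ is an interval $J=[j\ell,(j+1)\ell)$ contained in $[-8\kappa\ell,8\kappa\ell)$. Each scale has $16\kappa$ blocks, all one-sided. A pair $(J,p)$ is *admissible* if $J$ and $p$ have the same scale and $J+p$ is one-sided.

**Fingerprints.** All positions used below lie in the window $[-R,R)$, where $R=9\kappa P$. Read a factor of this window as an integer in base $n+2R+1$ with nonzero digits. Let $h_q$ denote its residue modulo a prime $q$.

The window has at most $(2R)^2$ factors. The product of their nonzero pairwise differences has $(P\log n)^{O(1)}$ bits, and hence at most that many prime divisors. So there is a bound $Q=(P\log n)^{O(1)}$ such that, for every $y$, some prime $q\le Q$ gives distinct fingerprints to all distinct factors of the window.

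**Certificates.** A certificate consists of:

- a prime $q\le Q$, and a residue $v_J$ for every block $J$;
- for every block $J$, a list of at most $8\kappa$ periods $p$ with $(J,p)$ admissible;
- for every listed pair $(J,p)$, positions $a<\min J$ and $b>\max J$ with
$$b-a-1+p<Kp+\delta,\tag{1}$$
together with residues $u_a\ne u_{a+p}$ and $u_b\ne u_{b+p}$.

It prescribes three kinds of test:

1. $h_q(y[J])=v_J$ for every block $J$.
2. $h_q(y[J+p])\ne v_J$ for every admissible pair $(J,p)$ that is not listed.
3. $h_q(y_i)=u_i$ for $i=a,a+p,b,b+p$, for every listed pair.

Each test reads only one side. Let $\mathrm{Pre}(\sigma)$ consist of the clean $\alpha$ that pass the tests on the negative side. Let $\mathrm{Suf}(\sigma)$ consist of the clean $\beta$ that pass the remaining tests. Both conditions can be checked in polynomial time.

A certificate consists of $O(\log P)$ integers of magnitude $(P\log n)^{O(1)}$. Hence $D\le(P\log n)^{O(\log P)}$, and the certificates can be listed by exhaustive enumeration. For any constant $c$,
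$$c\log P\,\log\log n\le\tfrac12c^2\log^2P+\tfrac12(\log\log n)^2\le\tfrac12c^2\log^2P+\log n.$$
This gives $D\le nP^{O(\log P)}$.

**Soundness.** Let $\alpha\in\mathrm{Pre}(\sigma)$ and $\beta\in\mathrm{Suf}(\sigma)$. Suppose that $y$ has a repetition on $[i,i+Kp+\delta)$, where $p\le P$ has scale $\ell$. Since $\alpha$ and $\beta$ are clean, the repetition meets both sides. It therefore lies in $[-8\kappa\ell,8\kappa\ell)$.

There is a block $J\subseteq[i,i+p)$ with $(J,p)$ admissible. For $\ell=1$, any position will do. For $\ell\ge2$, the interval $[i,i+p)$ contains at least three blocks, and at most one of their translates by $p$ meets both sides.

We have $y[J]=y[J+p]$, so tests 1 and 2 force $(J,p)$ to be listed. The equality $y_j=y_{j+p}$ holds on the interval $[i,i+Kp+\delta-p)$, which contains $J$. By test 3, this interval contains neither $a$ nor $b$. Its length is therefore at most $b-a-1$, which contradicts (1).

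**Completeness.** Let $\alpha\beta$ be clean. Choose a prime $q\le Q$ with no collisions in the window, and use the true fingerprints. List exactly the admissible pairs with $y[J]=y[J+p]$.

Suppose two periods listed for $J$ differ by $d$, where $0<d\le\ell/\kappa$. The two corresponding copies of $y[J]$ overlap in such a way that their union has period $d$ and length $\ell+d\ge\kappa d$. Since $d\le P$, this contradicts cleanliness. The listed periods are thus more than $\ell/\kappa$ apart and all lie in $[1,8\ell)$. So there are at most $8\kappa$ of them.

For a listed pair, let $(a,b)$ be the maximal open interval of integers that contains $J$ and on which $y_j=y_{j+p}$. The factor on $[a+1,b+p)$ has period $p$, so cleanliness gives (1). By maximality, $y_a\ne y_{a+p}$ and $y_b\ne y_{b+p}$, and the corresponding fingerprints differ. This defines a certificate whose tests all pass. ∎

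## A.2 Proof of Theorem 2

Every entry comes from a run prefix with positive probability and clean text. So the final beam is empty if $Z=0$.

Suppose $Z>0$. We show by induction that after each step, some entry can be completed to an optimal run. This holds for the initial entry.

Take such an entry. The extension step produces its successor $(\alpha,s,\omega)$ along an optimal run. Let $\beta$ be the rest of the text of that run. Theorem 1 gives a certificate $\sigma$ with $\alpha\in\mathrm{Pre}(\sigma)$ and $\beta\in\mathrm{Suf}(\sigma)$. Pruning keeps an entry $(\alpha',s,\omega')$ of the class $(s,\sigma)$ with $\omega'\ge\omega$.

By Theorem 1, $\alpha'\beta$ is clean. The remaining transitions of the optimal run are still available, since the state is the same. Appending them gives a run of at least the optimal probability, which completes the induction.

After each pruning the beam has at most $|S|D$ entries, and the time bound follows. ∎

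## A.3 Proof of Theorem 3

**Running time.** We have $\pi_i\le2M\omega_i/\Omega_i$. Charge each entry to a class that attains $\Omega_i$. The ratios $\omega_i/\Omega_i$ charged to one class sum to at most 1. The expected size of the pruned beam is therefore at most $2M|S|D$.

Every weight is the probability of a run prefix times $2^e$ for some integer $e\ge0$. Extension does not increase the total weight. After pruning, each weight is at most $\max(\omega_i,\Omega_i/M)$, which is at most the previous total. A beam never has more than $(n|S|)^N$ entries, so all weights stay below $(n|S|)^{N^2}$. They therefore have polynomially many bits. Each step takes a number of operations linear in the beam size, up to a factor $|\mathcal M|^{O(1)}D$. This proves the time bound.

**Variance.** At time $t$, let $g(s,\beta)$ be the total probability of emitting the remaining text $\beta$ from state $s$. Define
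$$X_{s,\beta}=\sum_{i:\ s_i=s,\ \alpha_i\beta\text{ clean}}\omega_i,\qquad \Phi=\sum_{s,\beta}g(s,\beta)X_{s,\beta}.$$
Initially $\Phi=Z$, and at the end $\Phi=\hat Z$. The extension step leaves $\Phi$ unchanged.

Condition on the beam before one pruning step, and use primes for the values after it. Pruning preserves the expectation of every weight, so $\mathbb E\Phi'=\Phi$.

Suppose entry $i$ contributes to $X_{s,\beta}$. Choose $\sigma$ with $\alpha_i\in\mathrm{Pre}(\sigma)$ and $\beta\in\mathrm{Suf}(\sigma)$. By Theorem 1, the whole class $(s,\sigma)$ contributes to $X_{s,\beta}$. Hence $\Omega_i\le X_{s,\beta}$. Summing over the contributing entries with $\pi_i<1$ and using independence,
$$\operatorname{Var}X'_{s,\beta}\le\sum_i\frac{\omega_i^2}{\pi_i}\le\sum_i\frac{\omega_i\Omega_i}{M}\le\frac{X_{s,\beta}^2}{M}.$$
Since $g\ge0$, the triangle inequality in $L^2$ gives $\operatorname{Var}\Phi'\le\Phi^2/M$. Over $N$ steps we obtain $\mathbb E\hat Z=Z$ and
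$$\operatorname{Var}\hat Z\le\big((1+1/M)^N-1\big)Z^2\le\big(e^{\varepsilon^2/8}-1\big)Z^2\le\varepsilon^2Z^2/4.$$
Chebyshev's inequality proves the first claim.

**The output law.** Let $\hat p(x)$ be the final weight carried by the clean text $x$. Since pruning is unbiased, $\mathbb E\hat p(x)=p(x)$. The $\ell^1$ distance between the output law and $p^*$ is at most
$$\Pr(\hat Z=0)+\mathbb E\Big[\mathbf 1_{\hat Z>0}\sum_x\hat p(x)\Big|\frac1{\hat Z}-\frac1Z\Big|\Big]=\mathbb E\Big|1-\frac{\hat Z}{Z}\Big|\le\frac\varepsilon2 .$$
This proves the second claim. ∎

## A.4 Proof of Theorem 4

Take a 3CNF formula with $\nu$ Boolean unknowns and $T\le(2\nu)^3$ clauses. Put $r=\lceil\sqrt\nu\rceil$. After adding dummy unknowns, split the unknowns into $r$ groups of $r$. We first build a pattern, then turn its symbols into pieces of text, and finally define the Markov model.

### The pattern

The symbols are a *blank* $c$ and the *variables* $a_1,\dots,a_T,z_1,\dots,z_r$. Put $e=c^{K-2}$, and define the *images*
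$$\varphi(c)=ce,\qquad\varphi(s)=(sec)^{K-1}se\quad\text{for a variable }s.$$
For $K=2$ these are $c$ and $scs$. For every symbol $s$, including the blank, $\varphi(s)$ begins with $s$ and ends with $se$. An image is thus identified by its first symbol, and also by its last $K-1$ symbols.

Define
$$\psi_k(s_1\cdots s_j)=z_k\,\varphi(s_1)\,z_k\cdots\varphi(s_j)\,z_k,$$
with $\psi_k$ of the empty word equal to $z_k$. Let $W_0=a_1\cdots a_T$ and $W_k=\psi_k(W_{k-1})$. A *link* is a pair of consecutive occurrences of the same variable. Its *interior* is the word strictly between them.

**Lemma 1.** *Each $W_k$ has the following properties.*

1. *The interior of every link has the form $(Yc)^{K-1}Y$.*
2. *The links can be given ranks in $\{2,\dots,2k+1\}$ so that a link lying in the interior of another has strictly greater rank.*
3. *There is no factor $v^K$ with $v$ nonempty.*
4. *If $s(Yc)^{K-1}Ys'$ is a factor and $s,s'$ are variables, then $s=s'$.*

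*Proof.* All four properties are trivial for $W_0$. Assume them for $W_{k-1}$, and write $z=z_k$ and $\psi=\psi_k$.

*Property 1.* A link inside an image has interior $c^{K-1}$, so we take $Y$ empty. The same holds for a $z$-link around $\varphi(c)$. For a $z$-link around $\varphi(s)$ with $s$ a variable, take $Y=se$. Every other link is inherited from a link of $W_{k-1}$, say with interior $(Yc)^{K-1}Y$. Its new interior is
$$e\,\psi\big((Yc)^{K-1}Y\big)=(Y'c)^{K-1}Y',\qquad Y'=e\,\psi(Y).$$

*Property 2.* Inherited links keep their ranks, which are at most $2k-1$. Give the $z$-links rank $2k$, and the links inside images rank $2k+1$. The latter have only blanks in their interiors. A $z$-link contains only links of rank $2k+1$. The nesting among inherited links is unchanged.

*Property 3.* First suppose $v$ has no $z$, so that $v^K$ lies in one image. Runs of blanks have length at most $K-1$, so $v$ contains a variable $s$. The image $\varphi(s)$ has exactly $K$ copies of $s$, spaced $K$ apart. This forces $|v|=K$, which is impossible since $|\varphi(s)|=K^2-1$.

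Otherwise write $v=U\psi(Y)V$, where $U$ and $V$ contain no $z$. Then $VU$ is an image $\varphi(t)$, and
$$v^K=U\,\psi\big((Yt)^{K-1}Y\big)\,V.$$
If $V$ is nonempty, it identifies the following image as $\varphi(t)$, so $W_{k-1}$ contains $(Yt)^K$. If $V$ is empty, then $U=\varphi(t)$ identifies the preceding image, so $W_{k-1}$ contains $(tY)^K$. Both contradict the induction hypothesis.

*Property 4.* First suppose $Y$ has no $z$, so that $(Yc)^{K-1}Y$ lies in one image. If $Y$ is empty, this word is a maximal run of $K-1$ blanks. Such a run is either $\varphi(c)$ or the interior of a link inside an image, so $s=s'$. If $Y$ is nonempty, it must contain a variable $t$. Then $(Yc)^{K-1}Y$ contains all $K$ copies of $t$ in the image, so $s=s'=z$.

Otherwise write $Y=U\psi(Y_0)V$, where $U$ and $V$ contain no $z$. Then $VcU$ is an image $\varphi(t)$, and the factor is
$$s\,U\,\psi\big((Y_0t)^{K-1}Y_0\big)\,V\,s'.$$
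If $V$ were nonempty, the image beginning with the final $V$ would be $\varphi(t)$, giving $s'=c$. So $V$ is empty, $t=c$ and $U=e$. The two outer images are then $\varphi(s)$ and $\varphi(s')$. Hence $s(Y_0c)^{K-1}Y_0s'$ is a factor of $W_{k-1}$, and $s=s'$ by induction. ∎

Let $W=W_r$ and $H=|W|$. Since $|W_k|\le K^2|W_{k-1}|+1$, we have $H\le K^{2r}(T+1)$. Each $a_j$ occurs $K^r$ times, and all its occurrences precede those of $a_{j+1}$.

*Zone $j$* is the part of $W$ after the last $a_j$ and before the first $a_{j+1}$, or up to the end if $j=T$. Every zone contains every $z_k$, because step $k$ inserts one there and later steps retain it.

### Cells

Put $\mu=2K+1$ and $m=2\mu H+2^{r+1}+1$. The *values* of $z_k$ are $2,4,\dots,2^{r+1}$, which we identify with the truth assignments to group $k$. The values of $a_j$ are $2,4,\dots,2\mu$.

Each symbol of $W$ is spelled as a *cell*. A blank is spelled $1\,2\cdots m$. An occurrence of a variable $s$ with value $x$ is spelled
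$$1\,2\cdots(x-1)\ \ (s,x,1)\cdots(s,x,f)\ \ (x+1)\cdots m.$$
The middle part is the *filler*. Its length is $f=\mu+1$ for $s=z_k$, and $f=x$ for $s=a_j$. The tokens within a cell are distinct. Token $1$ occurs exactly at the starts of cells, and token $m$ exactly at their ends.

A *spelling* of $W$ chooses a value for every occurrence of a variable and concatenates the cells. It is *consistent* if all occurrences of each variable have the same value.

**Lemma 2.**

1. *A consistent spelling has no nonempty factor $v^K$, so it is repetition-free.*
2. *In a repetition-free spelling, consider a link with left value $x$ and right value $x'$. If every link in its interior has equal values at its two ends, then $x'\le x$.*

*Proof.* For part 1, let $C$ be the map that spells symbols as cells. It is injective. A factor $v^K$ cannot lie in one cell, so $v$ contains the token $1$. Write $v=U\,C(Y)\,V$, where $U$ precedes the first $1$ of $v$ and $V$ starts at its last $1$. Then $VU$ is a cell $C(t)$, and
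$$v^K=U\,C\big((Yt)^{K-1}Y\big)\,V.$$

The final $V$ is a prefix of a cell $C(s')$. By Lemma 1(3), $s'\ne t$. So $V$ is not the whole of $C(t)$, and $U$ is a nonempty suffix of a preceding cell $C(s)$. Lemma 1(3) also gives $s\ne t$.

If $t$ were a variable, one of its filler tokens would lie in $U$ or $V$, forcing $s=t$ or $s'=t$. So $t=c$, and $s,s'$ are variables. For some $o$ we then have $V=1\cdots o$ and $U=(o+1)\cdots m$. The value of $s$ is at most $o$, and the value of $s'$ exceeds $o$. But Lemma 1(4) gives $s=s'$, which contradicts consistency.

For part 2, write the interior as $(Yc)^{K-1}Y$. By hypothesis each variable has a single value there, so all $K$ copies of $Y$ are spelled by the same word $G$. The text contains the factor
$$(x+1)\cdots m\ \ (G\ 1\cdots m)^{K-1}\ G\ \ 1\cdots(x'-1).$$
This factor has period $p=|G|+m$ and length $Kp+x'-x-1$. All values are even, so $x'>x$ would make the length at least $Kp+1$. That would be a repetition. ∎

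### The Markov model

The *drift* $d$ at a point of a spelling is the sum of $f-1$ over the fillers completed so far. It satisfies $0\le d<2\mu H<m$. Each $f-1$ is odd, so $d$ has the same parity as the number of completed fillers. Within a zone, $d\bmod\mu$ is constant.

List the literals of clause $j$, with repeats, in positions $0,\dots,\mu-1$. Call a spelling *legal* if the following holds in every zone $j$. If the literal in position $d\bmod\mu$ belongs to group $k$, then every value taken by $z_k$ in that zone satisfies the literal.

Put $N=(m+2\mu)H$, which exceeds the length of every spelling. Pad each legal spelling to length $N$, using a fresh token for each time step. Padding creates no repetition.

We claim that these padded texts are exactly the length-$N$ walks of a step-dependent transition graph on the tokens. The numerical token $u$ of cell $i$ is emitted at time
$$t=(i-1)m+u+d.$$
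Since $0\le d<m$, the pair $(t,u)$ determines both $i$ and $d$. The number of variables before position $i$ of $W$ is known. So the parity of $d$ tells whether the filler of cell $i$ has been emitted.

Start with the token $1$, and allow the following moves.

- From $u<m$, move to $u+1$.
- From $u<m$, also allow entering the filler with value $u+1$, if the cell still needs a filler and that value is legal for it.
- From a filler token, move to the next token of its cell.
- From $m$, move to the next cell or to the padding, unless the current cell still needs a filler.
- From a padding token, move to the next one.

Each rule depends only on the time and the current token, and each token has at most two successors. By induction on time, $i$ and $d$ are decoded correctly along every walk. A walk that omits a filler stops before time $N$. This proves the claim.

### Costs

Put $\Lambda=mH+1$, and define the cost of a spelling by
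$$\mathrm{cost}=\sum_{\text{links}}\Lambda^{\mathrm{rank}}\,(x_{\mathrm{left}}-x_{\mathrm{right}}).$$

**Lemma 3.** *The formula is satisfiable if and only if some legal repetition-free spelling has cost at most $0$.*

*Proof.* Given a satisfying assignment, give each $z_k$ the corresponding value. Then choose a single value $x$ for each of $a_1,a_2,\dots$ in turn. The occurrences of $a_j$ add $K^r(x-1)$ to the drift. The number $\mu$ is odd and coprime to $K$, so this quantity ranges over all residues modulo $\mu$. We can therefore select a true literal in zone $j$. The resulting spelling is legal and consistent. It has cost $0$, and it is repetition-free by Lemma 2(1).

Conversely, take a legal repetition-free spelling with cost at most $0$. Suppose some link has unequal end values, and let $\rho$ be the largest rank of such a link. Links of rank above $\rho$ contribute nothing to the cost. By Lemma 1(2) and Lemma 2(2), every link of rank $\rho$ contributes a nonnegative amount, and one contributes at least $\Lambda^\rho$. The links of lower rank contribute at least $-Hm\Lambda^{\rho-1}>-\Lambda^\rho$ in total. The cost is then positive, a contradiction.

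So the spelling is consistent and defines a truth assignment. Every zone contains every $z_k$, so legality shows that this assignment satisfies every clause. ∎

### Probabilities and size

Let $H'$ be the number of variable cells. Collecting terms gives $\mathrm{cost}=\sum_i\gamma_ix_i$, where $x_i$ is the value of variable cell $i$ and $|\gamma_i|\le\Lambda^{2r+1}$. Put
$$\Gamma=m\Lambda^{2r+1},\qquad\theta_i(x)=\Gamma+\gamma_ix\in[0,2\Gamma],\qquad\eta=(2H\Gamma)^{-2}.$$
Give every allowed move, including the first emission, probability $1/2$. Multiply the probability of entering the filler of cell $i$ with value $x$ by $1-\eta\theta_i(x)$.

For a legal text $w$, let $\Theta=\sum_i\theta_i(x_i)=H'\Gamma+\mathrm{cost}$. Then $\Theta\le2H\Gamma$, and
$$1-\eta\Theta\ \le\ 2^Np(w)\ \le\ 1-\eta\Theta+\tfrac12\eta^2\Theta^2\ \le\ 1-\eta\Theta+\tfrac12\eta .$$
The cost is an integer. It is therefore at most $0$ exactly when $p(w)\ge2^{-N}(1-\eta H'\Gamma)$. By Lemma 3, a most probable repetition-free text decides satisfiability.

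Finally, $N=2^{\Theta(r)}$ and $n=N^{O(1)}$. The transition probabilities have $O(r^2)=O(\log^2N)$ bits, and the model is built in time $N^{O(1)}$. An algorithm with time $|\mathcal M|^{O(1)}N^{o(\log N)}$ would decide 3SAT in time $2^{o(r^2)}=2^{o(\nu)}$, contradicting ETH. ∎

## A.5 Proof of Theorem 5

We reduce from counting the satisfying assignments of a CNF formula, which is #P-complete (Valiant 1979). Let the formula have $\nu$ unknowns, and repeat clauses until there are $T=K^d$ of them. Fix an integer $k\ge0$.

A word of level $0$ is a *leaf* $(1,b_1)\cdots(\nu,b_\nu)$, which encodes an assignment $b$. A word of level $j\ge1$ has the form
$$\#_j\,X_1\,\#_j\,\tau\,X_2\,\#_j\cdots\#_j\,X_K\,\#_j.\tag{2}$$
Here $X_1,\dots,X_K$ have level $j-1$, and $\tau$ is either empty or one of $k$ tag tokens reserved for level $j$. No word is a proper prefix or suffix of another word of the same level. Indeed, all leaves have the same length, and a word of level $j\ge1$ begins and ends with $\#_j$ and contains it exactly $K+1$ times.

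**When a repetition occurs.** Suppose that no $X_i$ contains a $K$th power. If $\tau$ is empty and all the $X_i$ are equal, then (2) has period $p=|X_1|+1$ and length $Kp+1$. It thus contains a repetition for either value of $\delta$.

Conversely, suppose (2) contains a $K$th power. The power cannot contain the tag, which occurs only once, and it cannot lie inside one $X_i$. So it contains $\#_j$, and hence exactly $K$ copies of it. These are either the first $K$ or the last $K$ copies. The power is accordingly the prefix $(\#_jX_1)^K$ or the suffix $(X_K\#_j)^K$. In both cases $\tau$ is empty, and the prefix and suffix property forces all the $X_i$ to be equal.

Leaves have distinct tokens. By induction, a word is therefore repetition-free exactly when none of its nodes has both an empty tag and $K$ equal children.

**Interpolation.** For a sequence $y$ of $K^j$ leaves, let $G_y(k)$ be the number of repetition-free words of level $j$ with those leaves. For a single leaf, $G_y=1$. If $y$ is split into $K$ equal parts $y_1,\dots,y_K$, then
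$$G_y(k)=(k+1)\prod_{i=1}^KG_{y_i}(k)-\mathbf 1[y_1=\dots=y_K]\,G_{y_1}(k).$$
At level $d$, this makes $G_y$ a polynomial in $k$ of degree less than $T$. Substituting $k=-1$ in the recursion gives
$$G_y(-1)=(-1)^d\,\mathbf 1[\text{all leaves of }y\text{ are equal}].$$
Let $F(k)$ be the sum of $G_y(k)$ over all $y$ whose $i$th leaf satisfies clause $i$, for every $i$. Then $(-1)^dF(-1)$ is the number of satisfying assignments.

**The model.** A polynomial-size model generates the words of level $d$ whose $i$th leaf satisfies clause $i$. Its state records the position in the template (2), together with one bit saying whether the current leaf has satisfied its clause so far. A run stops if a leaf ends with its clause unsatisfied. Completed words are padded with fresh tokens to a common length $N$ that exceeds every word length.

Each such word has exactly one run, and each state has at most $k+2$ moves. Give every move probability $1/(k+2)$. Then
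$$Z=(k+2)^{-N}F(k).$$
Computing $Z$ for $k=0,\dots,T-1$ determines the polynomial $F$ by interpolation. It therefore determines $F(-1)$, and with it the number of satisfying assignments. ∎
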